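\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SL}{\Sigma_{\mathrm{leaf}}}
\newcommand{\SD}{\Sigma_{\mathrm{depth}}}
\newcommand{\occ}{\mathrm{occ}}

\begin{document}

\title{Universal Tree Source Coding on Trees of Sublinear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study universal coding for the class of \emph{all} leaf-centric binary tree sources, on trees with $n$ leaves and average leaf depth at most $\log_2 n+\Delta$. The minimax redundancy per leaf tends to zero if and only if $\Delta=o(n)$. If in addition $\Delta\to\infty$, it is asymptotic to $3(2\zeta(3)-3/2)^{1/3}(\Delta/n)^{1/3}$ nats, and one quasi-linear time encoder attains this value. The standard encoding of tree straight-line programs, even with the best choice of grammar, is uniformly universal on these trees exactly when $\Delta=n^{o(1)}$. We also determine the minimax redundancy of all depth-centric sources on trees of depth $n^{1/3}\ll d\ll n$, and we reduce the existence of a universal code for an arbitrary family of leaf-centric sources to a problem on sequences.
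\end{abstract}

\section{Introduction}

The theory of universal source coding asks two questions about a class of sources: is there one code whose redundancy vanishes for the whole class, and how small can this redundancy be? For the classical families of string sources both answers are known, often with exact constants \cite{Dav73,JS04,Sht87,SW12}. In this paper we consider the two questions for binary trees.

A standard model for random binary trees is the \emph{leaf-centric source} \cite{KYS09,ZYK14}. It splits a tree with $i+j$ leaves into a left subtree with $i$ leaves and a right subtree with $j$ leaves with a probability $\sigma(i,j)$, and continues independently in both subtrees. Random binary search trees and uniformly random binary trees are examples. A \emph{depth-centric source} works in the same way with depths in place of sizes. The redundancy of an encoder $E$ on a tree $t$ with $n$ leaves is
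$$
n^{-1}\cdot(|E(t)|+\log_2P_\sigma(t)).
$$

Zhang, Yang, and Kieffer \cite{ZYK14} observed that the family of all leaf-centric sources has no universal code, since a family of string sources without a universal code can be embedded in it. They therefore restricted the source. They showed that a code based on the minimal directed acyclic graph (DAG) is universal in the average case if the expected DAG size is sublinear. Hucke and Lohrey \cite{HL17} (see also \cite{GHLS19}) obtained worst-case redundancy $O(\log\log n/\log n)$ for leaf-balanced $\sigma$. With tree straight-line programs (TSLPs), they obtained the same bound for sources with a strong domination property, which holds for monotone $\sigma$. Munro, Nicholson, Seelbach Benkner, and Wild \cite{MNSW21} matched such bounds with a data structure and treated further classes, among them fringe-dominated sources. These results give sufficient conditions, and their bounds decay only logarithmically in $n$.

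We make no assumption on $\sigma$, and show that the cost of universality is governed by the depth of the tree. Let $\T_{n,\Delta}$ be the set of trees with $n$ leaves and average leaf depth at most $\log_2n+\Delta$. Our main result (Theorems~\ref{thm-upper} and~\ref{thm-exact}) states that for $\Delta\to\infty$ and $\Delta=o(n)$,
\begin{equation}\label{eq-main}
\min_E\ \max_{\sigma}\ \max_{t\in\T_{n,\Delta}}\frac{|E(t)|+\log_2P_\sigma(t)}{n}\ \sim\ \kappa\cdot\Big(\frac{\Delta}{n}\Big)^{1/3},
\end{equation}
where $\sigma$ ranges over all leaf-centric sources and
$$
\kappa=\frac{3\,(2\zeta(3)-3/2)^{1/3}}{\ln 2}\approx4.185 .
$$
A single encoder with running time $n\log^{O(1)}n$ attains \eqref{eq-main} without knowing $\Delta$. For $128\le\Delta\le n$ the order $(\Delta/n)^{1/3}$ is optimal even in the average case (Theorem~\ref{thm-average}). Sublinear average depth is thus the exact threshold for universality.

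In particular, our encoder is universal in the average case for every leaf-centric source of sublinear expected depth. This includes all leaf-centric sources of sublinear expected DAG size. For leaf-balanced sources it lowers the worst-case bound from $O(\log\log n/\log n)$ to $O((\log n/n)^{1/3})$. Our bound does not vanish on trees of linear average depth, which monotone sources can produce. One extra bit, selecting the shorter of our code word and that of \cite{HL17}, retains both guarantees.

We prove three further results.
\begin{itemize}
\item An arbitrary family of leaf-centric sources has a universal code if and only if the sequence of splits along the heavy path from the root has one (Theorem~\ref{thm-trunk}). Hence a one-dimensional obstruction, as in \cite{ZYK14}, is the only possible one.
\item For all depth-centric sources, on trees with $n$ leaves and depth $d$ with $n^{1/3}\ll d\ll n$, the minimax redundancy is asymptotic to $\kappa'\sqrt{d/n}$, where $\kappa'=\sqrt{8(\zeta(2)-1)}/\ln2\approx3.277$ (Theorem~\ref{thm-depth}).
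\item The TSLP encoder of \cite{HL17} has redundancy $O(\log(\Delta+\log n)/\log n)$ on $\T_{n,\Delta}$, uniformly over all leaf-centric sources. Once $\Delta$ exceeds a fixed power of $\log n$, no choice of TSLPs improves this order under the binary encoding of \cite{HL17} (Theorem~\ref{thm-tslp}). So the threshold for these grammar-based codes is $n^{o(1)}$ instead of $o(n)$.
\end{itemize}

Our encoder first sends the number of nodes with each split $(i,j)$, and then uses enumerative coding \cite{Cov73}. The counts are coded with the tilted Stirling ratio distributions that Yang and Barron \cite{YB14} introduced for memoryless sources over large alphabets; see also \cite{OS04,SW12}. The shape of \eqref{eq-main} is familiar from the asymptotics of bipartite partitions \cite{Aul53}. Two steps are specific to trees. One is a choice of tilts whose sum telescopes over every tree. The other turns an array of independent random counts into the counts of an actual tree at negligible cost.

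\section{Preliminaries}

We fix the notation for trees and sources in Section~\ref{sec-trees}, and collect some facts on Stirling ratios in Section~\ref{sec-stirling}. We write $\log$ for $\log_2$ and $h$ for the binary entropy function. Constants in the $O$-notation do not depend on the source, except in Example~\ref{ex-sources}.

\subsection{Trees, tree sources, and redundancy}\label{sec-trees}

We follow the notation of \cite{HL17}. The set $\T$ of binary trees consists of the terms over a binary symbol $f$ and a constant $a$. The size $|t|$ counts the leaves of $t$, and $d(t)$ is the depth of $t$. Let $\T_n$ and $\T^d$ be the sets of trees of size $n$ and of depth $d$, respectively. The size of a node is the size of its subtree. A \emph{forest} is a finite sequence of trees.

Let $L(t)$ be the sum of the distances of all leaves from the root. It is also the sum of the sizes of all internal nodes. The \emph{excess depth} of $t$ is $\Delta(t)=L(t)/|t|-\log|t|$, and $\T_{n,\Delta}=\{t\in\T_n\mid\Delta(t)\le\Delta\}$.

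We label every node with the size of its subtree in the leaf-centric case, and with the depth of its subtree in the depth-centric case. The \emph{split} of an internal node is the pair $\gamma=(i,j)$ of the labels of its children. It determines the label $\bar\gamma$ of the node, which is $i+j$ or $\max\{i,j\}+1$, respectively. The sets $\SL$ and $\SD$ consist of all nonnegative functions $\sigma$ on splits with $\sum_{\bar\gamma=m}\sigma(\gamma)=1$ for every possible label $m$ of an internal node. For a tree or forest $t$, let $P_\sigma(t)$ be the product of $\sigma$ over the splits of all internal nodes. Let $\hat P(t)=\max_\sigma P_\sigma(t)$. Except in Sections~\ref{sec-profiles} and~\ref{sec-depth}, labels are sizes.

For sizes $i,j\ge1$ and $m=i+j$ let
$$
\xi(i,j)=m\cdot(1-h(i/m))=m-m\log m+i\log i+j\log j\ \in[0,m].
$$
Let $\xi(t)$ be the sum of $\xi$ over the splits of all internal nodes of a tree or forest $t$. For a tree the sum telescopes to
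\begin{equation}\label{eq-xi}
\xi(t)=|t|\cdot\Delta(t).
\end{equation}
A \emph{halving split} is a split $(\lceil m/2\rceil,\lfloor m/2\rfloor)$. The \emph{halving tree} of size $m$ uses only such splits. It has depth $\lceil\log m\rceil$, so its $\xi$-value is at most $m$.

A \emph{tree encoder} is an injective map $E:\T\to\{0,1\}^*$ with prefix-free range. For $\Sigma\in\{\SL,\SD\}$ and a non-empty set $\A\subseteq\T_n$ we define
$$
R(E,\Sigma,\A)=\max_{t\in\A}\frac{|E(t)|+\log\hat P(t)}{n},\qquad R^*(\Sigma,\A)=\min_ER(E,\Sigma,\A),
$$
where $\hat P$ refers to $\Sigma$. Kraft's inequality gives Shtarkov's bound \cite{Sht87}:
\begin{equation}\label{eq-shtarkov}
n\cdot R^*(\Sigma,\A)\ge\log\sum_{t\in\A}\hat P(t).
\end{equation}
For a single $\sigma\in\SL$, the \emph{worst-case} and \emph{average-case redundancy} at size $n$ are the maximum and the $P_\sigma$-expectation of $(|E(t)|+\log P_\sigma(t))/n$ over $\T_n$. If a code word for a tree or forest $t$ has length $\ell$, we call $\ell\ln2+\ln\hat P(t)$ its \emph{regret}. The regret is measured in nats and is not normalized.

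\subsection{Tilted Stirling ratios}\label{sec-stirling}

Let $w(k)=k^ke^{-k}/k!$, with $w(0)=1$. For $k\ge1$ we have $w(k+1)/w(k)=(1+1/k)^k/e$ and $k!\le e\sqrt k(k/e)^k$. Hence
\begin{equation}\label{eq-w}
\frac1e\le\frac{w(k+1)}{w(k)}\le1\quad(k\ge0),\qquad \ln\frac1{w(k)}\le1+\frac12\ln k\quad(k\ge1).
\end{equation}
For $u>0$ we define, as in \cite{YB14},
$$
\psi(u)=\ln\sum_{k\ge0}w(k)e^{-uk},\qquad q_u(k)=w(k)\,e^{-uk-\psi(u)}.
$$
The distribution $q_u$ has mean $\mu(u)=-\psi'(u)$ and variance $\psi''(u)$. Thus $\psi$ and $\mu$ are positive, smooth and decreasing. From $w\le1$ we get
\begin{equation}\label{eq-psi}
\psi(u)\le\ln(1+1/u)\quad(u>0),\qquad\psi(u)\le2e^{-u}\quad(u\ge1).
\end{equation}

\begin{lemma}\label{lem-int}
Let $I_0=\zeta(2)-1$ and $I_1=\zeta(3)-3/4$. Then
$$
\int_0^\infty\!\psi(u)\,du=\int_0^\infty\! u\mu(u)\,du=I_0,\qquad
\int_0^\infty\! u\psi(u)\,du=\frac12\int_0^\infty\! u^2\mu(u)\,du=I_1 .
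$$
\end{lemma}

\begin{proof}
In both chains the first equality is integration by parts, and the boundary terms vanish by \eqref{eq-psi}. The tree function $\tau=ze^\tau$ satisfies $\sum_kk^kz^k/k!=1/(1-\tau)$ for $0\le z<1/e$; see e.g.\ \cite{SW12}. With $z=e^{-1-u}$ we get $u=\tau-1-\ln\tau$, $\psi(u)=-\ln(1-\tau)$ and $du=-(1/\tau-1)\,d\tau$. Hence $\int\psi\,du=-\int_0^1(1/\tau-1)\ln(1-\tau)\,d\tau=\zeta(2)-1$, and
\begin{align*}
\int u\psi\,du&=\int_0^1\Big(\frac1\tau-2+\tau\Big)\ln(1-\tau)\,d\tau+\int_0^1\Big(\frac1\tau-1\Big)\ln\tau\ln(1-\tau)\,d\tau\\
&=(-\zeta(2)+2-3/4)+(\zeta(3)-2+\zeta(2))=I_1.\qedhere
\end{align*}
\end{proof}

\section{Tree compression with split profiles}

In this section we define our encoder and prove that it is optimal. Section~\ref{sec-profiles} applies to both kinds of labels.

\subsection{Profiles and their binary coding}\label{sec-profiles}

The \emph{profile} of a forest is the array $N=(N_\gamma)$, where $N_\gamma$ is the number of nodes with split $\gamma$. Let $N[m]=\sum_{\bar\gamma=m}N_\gamma$. The next lemma is an analogue of Whittle's formula for Markov types \cite{JS04,Whi55}. It needs no determinant, because labels decrease along every edge.

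\begin{lemma}\label{lem-count}
Let $t$ be a forest with profile $N$. The number of forests with the same root labels and the same profile is $C(N)=\prod_mN[m]!\big/\prod_\gamma N_\gamma!$, and
\begin{equation}\label{eq-weight}
C(N)\cdot\hat P(t)=\frac{\prod_\gamma w(N_\gamma)}{\prod_mw(N[m])}.
\end{equation}
\end{lemma}

\begin{proof}
We grow a forest from its roots and treat the labels in decreasing order. When label $m$ is reached, all nodes with this label have been created. Their number depends only on the root labels and on the $N_\gamma$ with $\bar\gamma>m$. It is therefore the same as in $t$, namely $N[m]$. We list these nodes in order of creation. The required splits can be assigned to them in $N[m]!/\prod_{\bar\gamma=m}N_\gamma!$ ways, and every forest in question arises exactly once. Equation \eqref{eq-weight} follows from $\hat P(t)=\prod_{N_\gamma>0}(N_\gamma/N[\bar\gamma])^{N_\gamma}$.
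\end{proof}

\begin{example}
With sizes as labels, $t=f(f(a,f(a,a)),f(f(a,a),a))$ has $N_{(3,3)}=N_{(1,2)}=N_{(2,1)}=1$ and $N_{(1,1)}=2$. We get $C(N)=2$, $\hat P(t)=1/4$, and indeed $w(1)^2/w(2)=1/2$.
\end{example}

\begin{lemma}\label{lem-code}
Fix $n\ge2$, a sequence of root labels, a set $\Gamma$ of splits with components less than $n$, and numbers $u_\gamma\ge1/n$ for $\gamma\in\Gamma$. The forests with these root labels, at most $n$ leaves, and all splits in $\Gamma$ have a prefix code with regret at most
\begin{equation}\label{eq-regret}
\sum_{\gamma\in\Gamma}u_\gamma N_\gamma+\sum_{\gamma\in\Gamma}\psi(u_\gamma)+\sum_m\ln\frac1{w(N[m])}+O(\log n).
\end{equation}
Assume that the $u_\gamma$ can be evaluated to $O(\log n)$ bits in polylogarithmic time, and that $u_\gamma\ge4\ln n$ outside a given set $\Gamma_0\subseteq\Gamma$. Then encoding and decoding take time $(n+|\Gamma_0|)\log^{O(1)}n$.
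\end{lemma}

\begin{proof}
The numbers $Q(t)=C(N)^{-1}\prod_{\gamma\in\Gamma}q_{u_\gamma}(N_\gamma)$ sum to at most $1$. By \eqref{eq-weight}, $\ln(\hat P(t)/Q(t))$ equals the total of the three sums in \eqref{eq-regret}. So a Shannon code for $Q$ satisfies the bound.

For the efficient version, we first send the number of nodes whose split is outside $\Gamma_0$, and list these splits. Each one takes $2\lceil\log n\rceil\le u_\gamma/\ln2$ bits. We then use arithmetic coding. We send $N_\gamma$ for $\gamma\in\Gamma_0$ according to $q_{u_\gamma}$. After that we send the splits of the nodes in the order of the proof of Lemma~\ref{lem-count}, with probabilities proportional to the remaining counts for the current label. These counts are kept in search trees with partial sums.

We replace all probabilities by positive upper approximations within $n^{-10}$ and renormalize. With registers of $O(\log n)$ bits, the total loss is $O(1)$ bits. The value $e^{-\psi(u)}=1-\tau$ is found by bisection, and $w(0),\ldots,w(n)$ are tabulated. A count $k$ is coded and decoded by scanning $q_u(0),\ldots,q_u(k)$, and the counts sum to less than $n$. This gives the time bound.
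\end{proof}

\subsection{Leaf-centric sources: the upper bound}

For $1\le\Delta\le n$ we use the abbreviations
$$
K=(n/\Delta)^{1/3},\qquad M=K\Delta,\qquad\rho=KM=n^{2/3}\Delta^{1/3},\qquad c_0=(2I_1)^{1/3}.
$$
Note that $K\rho=n$, $M\rho=n\Delta$ and $\kappa=3c_0/\ln2$. The splits that matter will have one component of order $K$ and one of order $M$.

\begin{lemma}\label{lem-upper}
There is a constant $\Delta_0$ such that the following holds for $\Delta_0\le\Delta\le n$. The forests $t$ with given root sizes, at most $n$ leaves and $\xi(t)\le n\Delta$ have a prefix code with regret at most
$$
(3c_0+O(\Delta^{-1/16}))\cdot\rho+O\big(\sqrt{n(\Delta+\log n)}\big)\ \le\ O(\rho).
$$
For integer $\Delta$, encoding and decoding take time $n\log^{O(1)}n$.
\end{lemma}

\begin{proof}
Let $\lambda=\Delta^{1/8}$, where $\Delta_0$ is chosen such that $\lambda\ge16$. Let $X=\lambda K$, $g(x)=\min\{x,\sqrt{Xx}\}$ and $\eta(i,j)=g(i)+g(j)-g(i+j)$. Since $g$ is concave and $g(0)=0$, we have $\eta\ge0$. We apply Lemma~\ref{lem-code} to all splits with $i+j\le n$ and
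$$
u_{(i,j)}=c_0\cdot\frac{\eta(i,j)}K+c_0\cdot\frac{\xi(i,j)}M+\frac1n .
$$
We estimate the three sums in \eqref{eq-regret}.

\emph{First sum.} Over a tree of size $m$, the values of $\eta$ telescope to $m-g(m)\le m$. Hence the first sum is at most $c_0n/K+c_0n\Delta/M+1=2c_0\rho+1$.

\emph{Third sum.} By \eqref{eq-xi} we have $\sum_mmN[m]\le L:=n(\Delta+\log n)$. Assume that $z\ge1$ of the $N[m]$ are non-zero. Their labels have product at least $z!\ge(z/e)^z$. Jensen's inequality for the numbers $mN[m]$ gives $\sum\ln N[m]\le z\ln(eL/z^2)$. By \eqref{eq-w}, the third sum is at most $z\ln(e^{3/2}\sqrt L/z)\le\sqrt{eL}$.

\emph{Second sum.} By symmetry it suffices to bound the part with $i\le j$ and to double the result. For $i\le j$ we have
\begin{equation}\label{eq-eta}
\begin{aligned}
\eta(i,j)&\ge i\big(1-\tfrac12\sqrt{X/j}\big)&&\text{if }i\le X\le j,\\
\eta(i,j)&\ge2g(i)-g(2i)\ge\tfrac12\sqrt{Xi}&&\text{if }i>X,\\
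\xi(i,j)&\ge(1-h(1/4))\,j\ge j/6&&\text{if }j\ge3i,
\end{aligned}
\end{equation}
where the first two lines use the concavity of $g$. We distinguish three ranges.

(a) $i\le X$ and $j\ge\lambda X$. Since $h(p)\le2\sqrt p$, we have $\xi(i,j)\ge(1-2\lambda^{-1/2})j$. With \eqref{eq-eta} we get $u_{(i,j)}\ge c'(i/K+j/M)$, where $c'=c_0(1-2\lambda^{-1/2})$. As $\psi$ decreases, this range contributes at most
$$
\int_0^\infty\!\!\int_0^\infty\psi\big(c'(x/K+y/M)\big)\,dx\,dy=\frac{I_1\rho}{c'^2}=\Big(\frac{c_0}2+O(\lambda^{-1/2})\Big)\rho .
$$

(b) $i>X$. Here $c_0\eta(i,j)/K\ge(c_0\lambda/2)\sqrt{i/X}\ge c_0\lambda/4+\sqrt{i/X}$. By \eqref{eq-psi} and \eqref{eq-eta}, this range contributes at most
$$
2e^{-c_0\lambda/4}\sum_{i\ge1}(3i+6M/c_0)\,e^{-\sqrt{i/X}}=O(XMe^{-c_0\lambda/4})=O(\rho/\lambda).
$$

(c) $i\le X$ and $j<\lambda X$. Pinsker's inequality gives $\xi(i,j)\ge(j-i)^2/(3\lambda X)$. Let $D=\sqrt{3\lambda XM/c_0}=O(\lambda^5K)$. By \eqref{eq-psi}, each value of $i$ contributes at most
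$$
\ln(1+n)+\int_0^\infty\ln(1+D^2/y^2)\,dy=\ln(1+n)+\pi D .
$$
Since $X\le n^{1/3}$ and $\rho=\lambda^8K^2$, the total is $O(n^{1/3}\log n+\rho/\lambda^2)$.

So the second sum is at most $(c_0+O(\Delta^{-1/16}))\rho+O(n^{1/3}\log n)$, and the bound on the regret follows.

Finally, let $i\le j$ and $u_{(i,j)}<4\ln n$. By \eqref{eq-eta}, either $j\le X$, or $i=O(K\log^2n)$ and $j=O(M\log^2n)$. These conditions and their mirror images define a set $\Gamma_0$ of size $O(\rho\log^2n)\le O(n\log^2n)$.
\end{proof}

\begin{theorem}\label{thm-upper}
There is a tree encoder $E_{\mathrm{leaf}}$, with encoding and decoding time $n\log^{O(1)}n$, such that for all $1\le\Delta\le n$,
$$
R(E_{\mathrm{leaf}},\SL,\T_{n,\Delta})\le(\kappa+O(\Delta^{-1/16}))\Big(\frac\Delta n\Big)^{1/3}+O\Big(\sqrt{\frac{\Delta+\log n}n}\Big).
$$
In particular, this redundancy is $O((\Delta/n)^{1/3})$.
\end{theorem}

\begin{proof}
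The finitely many trees of size less than $\Delta_0$ can be coded arbitrarily. For any other tree $t\in\T_n$, the encoder computes an integer $\Delta'\in[\Delta_0,n]$ with $\Delta(t)\le\Delta'\le\Delta(t)+\Delta_0+2$. It sends $n$ and $\Delta'$ with $O(\log n)$ bits and applies Lemma~\ref{lem-upper} with $\Delta'$. The bound of that lemma increases with its parameter, and $\Delta'\le\Delta+O(1)$ for $t\in\T_{n,\Delta}$.
\end{proof}

Jensen's inequality yields:

\begin{corollary}\label{cor-average}
For every $\sigma\in\SL$, the average-case redundancy of $E_{\mathrm{leaf}}$ at size $n$ is $O\big(((1+\Ex_\sigma\Delta(t))/n)^{1/3}\big)$.
\end{corollary}

\begin{example}\label{ex-sources}
The minimal DAG of $t$ has more than $d(t)\ge\Delta(t)$ nodes. So the bound of Corollary~\ref{cor-average} tends to zero whenever the expected DAG size is $o(n)$, which is the condition of \cite{ZYK14}.

A source is leaf-balanced if $(i+j)/\min\{i,j\}$ is bounded on the support of $\sigma$. It only produces trees of depth $O(\log n)$, so its worst-case redundancy is $O((\log n/n)^{1/3})$.

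If $\sigma(i,j)=O((i+j)^{-\alpha})$ for some $0<\alpha<1$, then the expected depth is $O(n^{1-\alpha})$ \cite[Corollary~3.4]{See24}. The average-case redundancy is therefore $O(n^{-\alpha/3})$.
\end{example}

\subsection{Leaf-centric sources: lower bounds}

To match Theorem~\ref{thm-upper}, we draw the counts $N_\gamma$ independently, with essentially the distributions used by the encoder. Such an array is in general not the profile of a tree. We show that with probability at least $1/2$ it is within distance $o(\rho)$ of one.

\begin{lemma}\label{lem-lower}
If $\Delta=\Delta(n)\to\infty$ and $\Delta=o(n)$, then
$$
\ln\sum_{t\in\T_{n,\Delta}}\hat P(t)\ge(3c_0-o(1))\cdot\rho .
$$
\end{lemma}

\begin{proof}
We have $K\to\infty$ and $M/K\to\infty$. Fix $c>c_0$ and $0<\varepsilon<1$, and let $\vartheta=2I_1/c^3<1$. Constants may depend on $c$ and $\varepsilon$. Let $\Gamma$ consist of all splits $(i,j)$ and $(j,i)$ with
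$$
1\le i\le K/\varepsilon,\qquad\varepsilon M\le j\le M/\varepsilon .
$$
For large $n$ we have $i<j-1$, so $\Gamma$ contains no halving split. For $\gamma\in\Gamma$ we write $i_\gamma<j_\gamma$ for its components and set $u_\gamma=c(i_\gamma/K+j_\gamma/M)$.

Let $A=(A_\gamma)_{\gamma\in\Gamma}$ be independent random variables with distributions $q_{u_\gamma}$. The $u_\gamma$ lie in a fixed compact subset of $(0,\infty)$, so all means and variances are $O(1)$. We view $A$ as a multiset that contains $A_\gamma$ copies of the integer interval $(j_\gamma,j_\gamma+i_\gamma]$, each marked with $\gamma$. We call $j_\gamma$ the \emph{bottom} and $j_\gamma+i_\gamma$ the \emph{top} of this interval. All tops are at most $Y=\lfloor(M+K)/\varepsilon\rfloor$. By Lemma~\ref{lem-int},
\begin{equation}\label{eq-theta}
2\int_0^\infty\!\!\int_0^\infty x\,\mu(c(x+y))\,dx\,dy=\vartheta .
\end{equation}

\emph{Step 1: typical arrays.} For $1\le y\le Y$ let $\phi(y)$ be the number of intervals that contain $y$. It is a sum of $O(K^2)$ of the $A_\gamma$, so its variance is $O(K^2)$. As $\mu$ decreases, its mean is at most
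$$
\Phi(y)=2\sum_{1\le i\le K/\varepsilon}i\cdot\mu\Big(\frac{ci}K+c\max\Big\{\varepsilon,\frac{y-K/\varepsilon}M\Big\}\Big)=O(K^2).
$$
The function $\Phi$ is non-increasing. A Riemann sum, \eqref{eq-theta} and $K^2M=n$ give
\begin{equation}\label{eq-mass}
\sum_{y=1}^Y\big(\Phi(y)+K^{7/4}\big)\le(\vartheta+o(1))\,n .
\end{equation}
We call $y$ \emph{overloaded} if $\phi(y)>\Phi(y)+K^{7/4}$. By Chebyshev's inequality this has probability $O(K^{-3/2})$, and
$$
\Ex[\phi(y)\cdot1_{y\text{ overloaded}}]\le\Phi(y)\cdot O(K^{-3/2})+\mathrm{Var}(\phi(y))/K^{7/4}=O(\sqrt K).
$$
So the expected number of intervals containing an overloaded point is $O(M\sqrt K)=o(\rho)$.

Let $a_y$ and $b_y$ be the numbers of intervals with top $y$ and with bottom $y$. Both have mean and variance $O(K)$. For $\varepsilon M+K/\varepsilon\le y\le M/\varepsilon$ their means differ by $O(K^2/M)$, because $\mu$ is Lipschitz on compact sets. Only $O(K)$ other values of $y$ can be a top or a bottom. Hence $\Ex\sum_y|a_y-b_y|=O(M\sqrt K+K^2)=o(\rho)$.

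The sum of all tops has mean at most $(\vartheta+o(1))M\rho$, again by \eqref{eq-theta}, and standard deviation $O(M\sqrt\rho)$. The sum $\sum u_\gamma A_\gamma$ has standard deviation $O(\sqrt\rho)$.

By the inequalities of Markov and Chebyshev, there is a sequence $\delta=\delta(n)\to0$ such that with probability at least $1/2$ all of the following hold:
\begin{enumerate}[(i)]
\item at most $\delta\rho$ intervals contain an overloaded point,
\item $\sum_y|a_y-b_y|\le\delta\rho$,
\item the sum of all tops is at most $(\vartheta+\delta)n\Delta$,
\item $\sum_\gamma u_\gamma A_\gamma\ge\sum_\gamma u_\gamma\mu(u_\gamma)-\delta\rho$.
\end{enumerate}
We call such an array \emph{typical}. All estimates below are uniform over typical arrays.

\emph{Step 2: packing the intervals.} Let $A$ be typical. We delete the intervals from (i). The sum in (ii) is then at most $3\delta\rho$. For every $y$ we link as many intervals with top $y$ as possible, one to one, to intervals with bottom $y$. This partitions the intervals into at most $3\delta\rho$ \emph{runs}. Each run is a union of consecutive intervals, and hence an interval itself.

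We process the runs by decreasing top and distribute them into \emph{chains}. A run joins an existing chain if it is disjoint from all runs in that chain. If there is no such chain, it opens a new one. The top of a chain is the top of its first run.

Assume that a run with top $y$ opens the $k$-th chain. Then every earlier chain has a run that contains $y$. Since $y$ is not overloaded, we get $k\le\Phi(y)+K^{7/4}$. As $\Phi$ is non-increasing, at most $\Phi(x)+K^{7/4}$ chains have top at least $x$, for every $x$. By \eqref{eq-mass}, the tops of all chains sum to less than $n$.

\emph{Step 3: building a tree.} We turn each chain into a tree whose size is the top of the chain. We start with the halving tree whose size is the lowest bottom in the chain, and move upwards. For an interval marked with $\gamma$, the current tree has size $j_\gamma$. We join it under a new root with the halving tree of size $i_\gamma$, in the order that gives the split $\gamma$. A gap between two runs is bridged in the same way, by one new root and a halving tree whose size is the length of the gap. We call this root an \emph{extra node}.

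We add one more halving tree such that the sizes $s_1,s_2,\ldots$ of all trees sum to $n$. By Kraft's inequality we can join these trees into one tree $t\in\T_n$, where the $k$-th one has distance at most $\log(n/s_k)+1$ from the root. The joining nodes are also called extra nodes. In total there are $o(\rho)$ extra nodes.

The halving trees are disjoint, so they contribute at most $n$ to $\xi(t)$. The joining nodes contribute at most
$$
\sum_ks_k(\log(n/s_k)+1)-n\log n+\sum_ks_k\log s_k=n .
$$
Every other node contributes at most its size. By (iii),
$$
\xi(t)\le2n+(\vartheta+\delta)n\Delta+o(\rho)\cdot Y\le n\Delta
$$
for large $n$. Hence $t\in\T_{n,\Delta}$.

\emph{Step 4: counting.} Let $N$ be the profile of $t$. Let $N^\circ$ be obtained from $N$ by setting the entries of all halving splits to zero. If we extend $A$ by zeros, then $\|N^\circ-A\|_1=o(\rho)$, since only deleted intervals and extra nodes cause a difference.

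Each label $m$ has exactly one halving split $\gamma$, and $w(N_\gamma)\ge w(N[m])$. By \eqref{eq-weight} and \eqref{eq-w},
$$
C(N)\hat P(t)\ge\prod_\gamma w(N^\circ_\gamma)\ge e^{-o(\rho)}\prod_{\gamma\in\Gamma}w(A_\gamma).
$$
All $C(N)$ trees in $\T_n$ with profile $N$ belong to $\T_{n,\Delta}$ by \eqref{eq-xi}. There are at most $\binom{2|\Gamma|+r}{r}$ integer vectors on $\Gamma$ of norm at most $r$, and $|\Gamma|=O(\rho)$. So at most $e^{o(\rho)}$ typical arrays lead to the same $N$.

Finally, $\prod_\gamma w(A_\gamma)=\Pr[A]\cdot\exp\sum_\gamma(\psi(u_\gamma)+u_\gamma A_\gamma)$. We sum over all typical arrays and use (iv):
$$
\ln\sum_{t\in\T_{n,\Delta}}\hat P(t)\ge\sum_{\gamma\in\Gamma}\big(\psi(u_\gamma)+u_\gamma\mu(u_\gamma)\big)-o(\rho).
$$
After division by $\rho$, the sum on the right is a Riemann sum. We let $n\to\infty$ and then $\varepsilon\to0$. By Lemma~\ref{lem-int} the limit is
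$$
\frac2{c^2}\int_0^\infty u\,(\psi(u)+u\mu(u))\,du=\frac{6I_1}{c^2}.
$$
This tends to $3c_0$ for $c\to c_0$.
\end{proof}

Lemma~\ref{lem-lower}, inequality \eqref{eq-shtarkov} and Theorem~\ref{thm-upper} give our main result.

\begin{theorem}\label{thm-exact}
If $\Delta=\Delta(n)\to\infty$ and $\Delta=o(n)$, then
$$
R^*(\SL,\T_{n,\Delta})\ \sim\ R(E_{\mathrm{leaf}},\SL,\T_{n,\Delta})\ \sim\ \kappa\cdot(\Delta/n)^{1/3}.
$$
\end{theorem}

In Theorem~\ref{thm-exact} the worst source may change with $n$. Along a subsequence, one source suffices.

\begin{corollary}
Let $\Delta$ be as in Theorem~\ref{thm-exact}. For every tree encoder $E$ there is a single $\sigma\in\SL$ with
$$
\limsup_{n\to\infty}\ \max_{t\in\T_{n,\Delta}}\frac{|E(t)|+\log P_\sigma(t)}{n^{2/3}\Delta^{1/3}}\ge\kappa .
$$
\end{corollary}

\begin{proof}
Assume that $\sigma$ is already defined for labels up to $n_0$. Let $P'(t)$ be the maximum of $P_\sigma(t)$ over all extensions. Write $\hat P=\hat P_\le\cdot\hat P_>$, where the two factors collect the labels up to $n_0$ and above $n_0$. Call two trees in $\T_n$ equivalent if one arises from the other by replacing maximal subtrees of size at most $n_0$ with trees of the same sizes.

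On an equivalence class, $\hat P_>$ is constant, $P'$ sums to $\hat P_>$, and the excess depth varies by at most $n_0$. Moreover, $\hat P_\le$ sums to at most $(n+1)^{n_0^2}$, since the class has at most that many profiles and each contributes at most $1$. Hence
$$
\sum_{t\in\T_{n,\Delta}}P'(t)\ge(n+1)^{-n_0^2}\sum_{t\in\T_{n,\Delta-n_0}}\hat P(t).
$$
By Lemma~\ref{lem-lower} and Kraft's inequality, there are $n>n_0$, a tree $t\in\T_{n,\Delta}$ and an extension of $\sigma$ to the labels up to $n$ with $|E(t)|+\log P_\sigma(t)\ge(\kappa-1/n_0)\rho$. We repeat the argument with $n$ in place of $n_0$.
\end{proof}

The order of the lower bound persists in the average case, for sources that only produce shallow trees. The proof uses the usual mutual information argument \cite{Dav73}.

\begin{theorem}\label{thm-average}
Let $128\le\Delta\le n$. For every tree encoder there is a $\sigma\in\SL$ such that every $t\in\T_n$ with $P_\sigma(t)>0$ has depth at most $\log n+\Delta$, and the average-case redundancy at size $n$ is at least $\frac1{64}(\Delta/n)^{1/3}$.
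\end{theorem}

\begin{proof}
Let $k\ge1$ be the least power of two with $k^3\Delta\ge n$. Let $s=\lfloor n/k^2\rfloor$ and $D=\lfloor s/(2k)\rfloor$. Then $k^3\le n$ and $\Delta/16-1<D\le\Delta/2$, so $D-3\ge\Delta/32$.

Choose independent uniform bits $\theta_{l,x,y}$ for $3\le l<D$ and $0\le x,y<k$. They define a source as follows, where $y\in\{0,\ldots,k-1\}$ is drawn uniformly at each node.
\begin{itemize}
\item A node of size $s$ or $s+1$ gets a left child of size $2k(D-1)+2y$.
\item A node of size $2kl+2x$ or $2kl+2x+1$, with $3\le l<D$ and $0\le x<k$, gets a left child of size $2k(l-1)+2y+\theta_{l,x,y}$.
\item Every other internal node uses the halving split.
\end{itemize}
A random tree $T\in\T_n$ is first halved into $k^2$ subtrees of size $s$ or $s+1$. In each of them, the leftmost path visits every level $l$ once. The right children created by the first two rules have size between $1$ and $4k$. All subtrees of size less than $6k$ are halving trees. Hence
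$$
d(T)\le2\log k+(D-2)+\lceil\log6k\rceil\le\log n+\Delta .
$$

For fixed $l$, the pairs $(x,y)$ on the $k^2$ paths are independent and uniform. The tree reveals $\theta_{l,x,y}$ for every pair that occurs. So the mutual information satisfies
$$
I(\theta;T)\ge(1-1/e)\,k^2(D-3)\ge n^{2/3}\Delta^{1/3}/64 .
$$
Every encoder $E$ satisfies $\Ex|E(T)|\ge H(T)=H(T\mid\theta)+I(\theta;T)$. Hence the claimed bound holds for some value of $\theta$.
\end{proof}

Theorems~\ref{thm-upper} and~\ref{thm-average} imply:

\begin{corollary}
We have $R^*(\SL,\T_{n,\Delta})=\Theta((\Delta/n)^{1/3})$ uniformly for $128\le\Delta\le n$. For $1\le\Delta(n)\le n$, it tends to zero if and only if $\Delta=o(n)$.
\end{corollary}

\subsection{Arbitrary families of leaf-centric sources}

We now allow trees of any depth. The \emph{trunk} of a tree is the sequence of splits along its heavy path \cite{ST83}. This path starts at the root and always enters the larger child, or the left one in case of a tie. Under $P_\sigma$, the probability of a trunk is the product of the $\sigma$-values of its splits.

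A \emph{trunk encoder} is a sequence $(E_m)$, where $E_m$ is a prefix code for the trunks of the trees in $\T_m$. Its redundancies are defined as for trees and are normalized by $m$. An encoder is \emph{universal} for $\Sigma\subseteq\SL$ if its redundancy tends to zero for every $\sigma\in\Sigma$.

\begin{theorem}\label{thm-trunk}
A family $\Sigma\subseteq\SL$ has a universal tree encoder if and only if it has a universal trunk encoder. This holds for the worst-case redundancy, and it holds for the average-case redundancy.
\end{theorem}

\begin{proof}
Let $E$ be a tree encoder. For a trunk $z$, let $Q(z)$ be the sum of $2^{-|E(t)|}$ over all $t\in\T_m$ with trunk $z$. The redundancy of a Shannon code for $Q$ exceeds that of $E$ by at most $1/m$. In the worst case this follows by summing over $t$, and in the average case from the log-sum inequality.

Conversely, let $(E_m)$ be universal. For $t\in\T_n$ and an integer $1\le k\le n/\Delta_0$ we build a code word as follows. At the start only the root is \emph{open}. As long as some open node has size $m>n/k$, we take the leftmost one and send the trunk of its subtree with $E_m$. The node is then closed, and the children that branch off its heavy path become open.

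Each of these disjoint paths contains a node of size greater than $n/k$ whose children have size at most $n/k$. Such nodes have disjoint subtrees, so fewer than $k$ trunks are sent. The remaining open nodes are the roots of a forest $t'$ with known root sizes and $\xi(t')\le n\cdot n/k$. We code it by Lemma~\ref{lem-upper} with $\Delta=n/k$. The regret is $O(nk^{-1/3})$.

The probability $P_\sigma(t)$ is the product of $P_\sigma(t')$ and the probabilities of the trunks. Let $r_m$ be the redundancy of $E_m$ for $\sigma$. Our code word then has redundancy at most
$$
k\cdot\sup_{m>n/k}r_m+O(k^{-1/3}).
$$
In the average case we use here that each trunk, given the earlier ones, has the trunk distribution for its size. The encoder sends $n$, the best $k$, and the code word for this $k$. The limit superior of its redundancy is $O(k^{-1/3})$ for every $k$, and hence zero.
\end{proof}

\subsection{Depth-centric sources}\label{sec-depth}

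In this section labels are depths. A split $\gamma=(i,j)$ satisfies $i+j-\bar\gamma=\min\{i,j\}-1$. Summing over the internal nodes of a tree $t\in\T_n\cap\T^d$ gives
\begin{equation}\label{eq-min}
\sum_{i,j}\min\{i,j\}\cdot N_{(i,j)}=n-1-d .
\end{equation}

\begin{theorem}\label{thm-depth}
Let $\kappa'=\sqrt{8(\zeta(2)-1)}/\ln2$. There is a tree encoder $E_{\mathrm{depth}}$, with encoding and decoding time $n\log^{O(1)}n$, such that for $n\ge2$ and $\log n\le d<n$,
$$
R(E_{\mathrm{depth}},\SD,\T_n\cap\T^d)\le\kappa'\sqrt{d/n}+O\big((d/n)\log(2n/d)\big).
$$
If $d/n^{1/3}\to\infty$ and $d=o(n)$, then $R^*(\SD,\T_n\cap\T^d)\sim\kappa'\sqrt{d/n}$.
\end{theorem}

\begin{proof}
Let $J=\sqrt{n/d}$ and $c_1=\sqrt{2I_0}$, so that $\kappa'=2c_1/\ln2$. The encoder sends $n$ and $d$. It then applies Lemma~\ref{lem-code} to the splits with $0\le i,j<d$ and $u_{(i,j)}=c_1\min\{i,j\}/J+d/n$.

By \eqref{eq-min}, the first sum in \eqref{eq-regret} is at most $c_1dJ+d$. Each value of $\min\{i,j\}$ belongs to at most $2d$ splits. So the second sum is at most $2d\ln(1+n/d)+2dJI_0/c_1$. By \eqref{eq-w} and Jensen's inequality, the third sum is at most $d(1+\frac12\ln(n/d))$. The total is $2c_1\sqrt{nd}+O(d\log(2n/d))$. Only $O(dJ\log n)$ splits have $u_{(i,j)}<4\ln n$, which gives the time bound.

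For the lower bound, note that $J\to\infty$ and $J=o(d)$. Fix $c>c_1$, $2I_0/c^2<\vartheta<1$ and $0<\varepsilon<1$. Consider vectors $A=(A_{j,b})$ of nonnegative integers, where $\varepsilon J\le j\le J/\varepsilon$ and $b\in\{\text{left},\text{right}\}$. Let $\mathcal V$ be the set of those vectors with $\sum jA_{j,b}\le\vartheta J^2$.

Let the entries be independent with distributions $q_{u_j}$, where $u_j=cj/J$. By Lemma~\ref{lem-int}, $\sum jA_{j,b}$ has mean at most $(2I_0/c^2+o(1))J^2$. Its variance is $O(J^3)$, and the variance of $\sum u_jA_{j,b}$ is $O(J)$. As in Step~4 of the proof of Lemma~\ref{lem-lower}, Chebyshev's inequality gives
$$
\ln\sum_{A\in\mathcal V}\prod_{j,b}w(A_{j,b})\ge2\sum_j\big(\psi(u_j)+u_j\mu(u_j)\big)-o(J).
$$
We divide by $J$, and let $n\to\infty$, $\varepsilon\to0$ and $c\to c_1$ in this order. The right-hand side then tends to $4I_0/c_1=2c_1$.

A \emph{comb} is a tree in which every right child is a leaf. Let $2^p$ be the least power of two with $2^p\ge J/\varepsilon$, and take $2^p$ combs of depth $d'=d-p-1$. For every label $m$ with $J/\varepsilon+2<m\le d'$ choose a vector $A\in\mathcal V$. There are $(1-o(1))d$ such labels. The entries of $A$ sum to at most $2^p$, so we can assign each unit of $A$ to a different comb. For a unit of $A_{j,b}$ we take the node with label $m$ in its comb. We replace the leaf child of this node by a new comb of depth $j$, placed on side $b$. This adds $j$ leaves and keeps the label $m$.

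The resulting trees have at most $2^pd+\vartheta J^2d<n$ leaves in total. We join them by a complete binary tree of depth $p$. Under a new root we add a halving tree that brings the size to $n$. Since $\lceil\log n\rceil<d$, we obtain a tree in $\T_n\cap\T^d$.

Apart from the chosen splits and the split of the root, this tree only has splits $(i,0)$ and splits $(i,j)$ with $|i-j|\le1$. So its profile determines the chosen vectors. The $O(d)$ other entries of the profile sum to less than $n$. By \eqref{eq-w}, their $w$-values have product $e^{-O(d\log(n/d))}=e^{-o(dJ)}$. We sum \eqref{eq-weight} over all choices of vectors and get
$$
\ln\sum_{t\in\T_n\cap\T^d}\hat P(t)\ge(2c_1-o(1))\,dJ .
$$
Since $dJ=\sqrt{nd}$, inequality \eqref{eq-shtarkov} completes the proof.
\end{proof}

\section{The range of TSLP-based coding}

We finally determine how grammar-based coding performs when nothing is assumed about $\sigma\in\SL$.

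\subsection{TSLPs and their pieces}

We recall the facts from \cite[Section~4]{HL17} that we need. A \emph{context} is a tree in which one leaf is replaced by a parameter $x$, which does not count for the size. A TSLP $\G$ in \emph{normal form} is an acyclic grammar with one rule for each nonterminal, where nonterminals derive trees or contexts. It has \emph{binary rules} $A\to A'(\alpha)$ and $A\to A'(A''(x))$, and \emph{unary rules} $A\to f(\alpha,x)$ and $A\to f(x,\alpha)$. Here $\alpha$ is $a$ or a nonterminal that derives a tree. All nonterminals are reachable, and different nonterminals derive different trees or contexts. We assume that the derived tree $t$ has $n\ge2$ leaves.

Let $V$ be the set of nonterminals. The size $|\G|$ is the number of occurrences of symbols from $V\cup\{a\}$ in right-hand sides. The word $\omega_\G$ lists these occurrences, omitting the first one of every nonterminal. Its length $\ell\le|\G|$ is one more than the number of binary rules. Since there is at least one unary rule, $\ell\le|V|$.

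Let $p_\G$ be the empirical distribution of $\omega_\G$, and let $H(\G)$ be $\ell$ times its entropy. Let $S$ be the set of rearrangements of $\omega_\G$. The binary encoding $B(\G)$ from \cite[Section~4.2]{HL17} satisfies
\begin{equation}\label{eq-B}
3|V|+|\G|+\log|S|\ \le\ |B(\G)|\ \le\ H(\G)+O(|\G|).
\end{equation}
The lower bound counts its factors $w_0$, $w_1$, $w_2$ and $w_4$. The upper bound is \cite[Lemma~8]{HL17}. From $\ell!\ge(\ell/e)^\ell$ we get $\log|S|\ge H(\G)-\ell\log e$, and hence
\begin{equation}\label{eq-Blower}
|B(\G)|\ge H(\G)+2|V| .
\end{equation}
The encoder $E_{\mathrm{tslp}}$ of \cite{HL17} outputs $B(\G)$ for a normal form TSLP of size $O(n/\log n)$, which exists for every tree \cite{GHJLN17}.

If we expand only the first occurrence of every nonterminal in the derivation tree (in preorder), then the remaining symbols form a rearrangement of $\omega_\G$. Each of them derives a leaf, a subtree or a context inside $t$, which we call a \emph{piece}. The pieces have distinct roots and share no internal node. The internal nodes outside all pieces correspond to the unary rules. Every piece that comes from a nonterminal has a copy in $t$ that shares no internal node with it, namely the one derived from the expanded occurrence.

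\subsection{Redundancy without domination}

The following proof adapts that of \cite[Lemma~9]{HL17}, which builds on \cite{KY00,ZYK14}. Instead of assuming a dominating function, we pay for the size of the subtree below each context.

\begin{lemma}\label{lem-tslp-upper}
For every normal form TSLP $\G$ for $t$ and every $\sigma\in\SL$ with $P_\sigma(t)>0$,
$$
|B(\G)|+\log P_\sigma(t)\le O\big(|\G|\cdot\log(2+L(t)/|\G|)\big).
$$
\end{lemma}

\begin{proof}
For a context $s\ne x$ and $j\ge1$, let $p_j(s)$ be the product of $\sigma$ over the splits of $s$, where the parameter is given size $j$. For a tree $s$ let $p_0(s)=P_\sigma(s)$. In all other cases let $p_j(s)=0$.

For $0\le j<m$ we have $\sum_{|s|=m-j}p_j(s)\le m$. Indeed, for $j=0$ the sum is $1$. For $j\ge1$ it is the expected number of nodes of size $j$ in a random tree of size $m$. Hence
$$
Q(s)=\sum_{j\ge0}\frac{p_j(s)}{2(|s|+j)^4}
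$$
sums to at most $\zeta(2)/2<1$ over all trees and contexts $s\ne x$.

Let $t_1,\ldots,t_\ell$ be the pieces, and let $m_k$ be the size in $t$ of the root of $t_k$. Different symbols derive different trees or contexts, so Shannon's inequality gives
$$
H(\G)\le-\sum_k\log Q(t_k)\le-\log P_\sigma(t)+\sum_k(1+4\log m_k).
$$
The roots of the pieces are distinct, so $\sum_km_k\le L(t)+n\le2L(t)$. By Jensen's inequality the last sum is $O(\ell\log(2+L(t)/\ell))$. This expression increases with $\ell$, and $\ell\le|\G|$. The lemma follows from \eqref{eq-B}.
\end{proof}

For the lower bound we use de Bruijn sequences. Words of this kind were used by Ga\'nczorz \cite{Gan18} to bound the entropy of string parsings from below.

\begin{lemma}\label{lem-tslp-lower}
There is a constant $C$ such that for large $n$ and $(\log n)^C\le\Delta\le n$ there are $t\in\T_{n,\Delta}$ and $\sigma\in\SL$ with
$$
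|B(\G)|+\log P_\sigma(t)\ge\Omega(n\log\Delta/\log n)
$$
for every normal form TSLP $\G$ for $t$.
\end{lemma}

\begin{proof}
By decreasing $\Delta$ we may assume that it is an integer and at most $\sqrt n$. This changes $\log\Delta$ by a bounded factor. Let $r=\lceil\log(n/\Delta)\rceil$, $s=\lfloor n/2^r\rfloor$ and $q=\lceil\log s\rceil$. Then $s=\Theta(\Delta)$, $q\le r$, $\frac12\log n\le r\le\log n$ and $2^{q+r}\le2n$. Let $\Lambda=7(r+1)$. For $C\ge2$ and large $n$ we have $s-2\ge\Lambda$ and $2^r=O(n/r)$.

\emph{The tree and the source.} The top $r$ levels of $t$ use halving splits. Below them, the node with address $y\in\{0,1\}^r$ has a size $s_y\in\{s,s+1\}$. Let $\theta_1\cdots\theta_{2^q}$ be a de Bruijn sequence of order $q$, and extend $y$ periodically. Let $z_y$ be the prefix of length $s_y-1$ of the concatenation of the \emph{blocks}
$$
1\,1\,0\,\theta_k\,0\,y_k\,0\qquad(k=1,\ldots,2^q).
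$$
The subtree at $y$ is a \emph{caterpillar}, i.e., its $s_y-1$ internal nodes form a path. We attach the letters of $z_y$ to these nodes from the bottom to the top. Except at the top node, the letter says whether the node is a left or a right child. We have $d(t)\le r+\Delta$, so $t\in\T_{n,\Delta}$.

For $3\le m\le s+1$, the split of a node of size $m$ is determined by the letter at position $m-2$. If this is the position of some $y_k$, let $\sigma(1,m-1)=\sigma(m-1,1)=1/2$. Otherwise the letter does not depend on $y$, and its split gets probability $1$. Larger sizes are halved. Then $-\log P_\sigma(t)\le n/7$.

\emph{Counting occurrences.} Let $\occ(v)$ be the total number of occurrences of a non-empty word $v$ in the words $z_y$. Let $b=\max\{0,\lfloor|v|/7\rfloor-1\}$. Every occurrence of $v$ contains $b$ complete blocks. The factor $11$ occurs only at the start of a block. So if $b\ge1$, then $v$ determines the position and the contents of its first $b$ complete blocks. This leaves at most $2^{\max\{q-b,0\}}$ choices for the index of the first block, and then at most $2^{\max\{r-b,0\}}$ choices for $y$.

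Hence $\occ(v)\le1$ for $|v|\ge\Lambda$. For $|v|\le\Lambda$ we have $b\le r$, $\min\{b,q\}\ge bq/r$ and $b\ge|v|/7-2$. With $\beta=(1+q/r)/7$ we obtain
\begin{equation}\label{eq-occ}
\occ(v)\le2n\cdot2^{-b-\min\{b,q\}}\le32n\cdot2^{-\beta|v|}.
\end{equation}
For $b=0$ this bound holds trivially.

\emph{From the TSLP to a parsing.} Consider a piece that comes from a nonterminal $A$, together with its copy. Neither of them contains a node of the top $r$ levels. Otherwise both would contain a whole caterpillar as a subtree, and a word of length $s-2\ge\Lambda$ would occur twice.

So the internal nodes of the piece form a path in a caterpillar. Their letters form a factor $v_A0$ or $v_A1$ of some $z_y$, where $v_A$ depends only on $A$. Since $v_A$ is empty or occurs twice, $|v_A|<\Lambda$. These factors and the remaining single letters partition the words $z_y$ into \emph{phrases} of length at most $\Lambda$. At least one symbol of $\omega_\G$ is $a$, so at most $\ell-1$ phrases come from pieces. Every other phrase comes from a unary rule. Hence there are at most $|V|$ phrases.

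For every $A$, put mass $p_\G(A)/4$ on each of $v_A0$ and $v_A1$. Add mass $1/4$ to each of the words $0$ and $1$. This defines a function $p$ on non-empty words with total mass at most $1$. By \eqref{eq-Blower},
$$
-\sum_{\text{phrases }v}\log p(v)\le H(\G)+2|V|\le|B(\G)| .
$$

\emph{Merging short phrases.} Let $p^*(v)$ be the sum, over all factorizations of $v$ into non-empty words, of the product of the $p$-values of the factors. Induction on $k$ shows that $\sum_{|v|=k}p^*(v)\le1$.

We merge neighbouring phrases as long as the result has length at most $\Lambda$. This yields phrases $v_1,\ldots,v_g$ of total length $n-2^r$. Their number satisfies $(n-2^r)/\Lambda\le g\le2n/\Lambda+2^r$, so $g=\Theta(n/r)$. Moreover, $-\sum_k\log p^*(v_k)\le|B(\G)|$. By \eqref{eq-occ},
$$
\sum_{k=1}^g2^{\beta|v_k|}p^*(v_k)\le\sum_{1\le|v|\le\Lambda}\occ(v)\,2^{\beta|v|}p^*(v)\le32n\Lambda .
$$
Jensen's inequality now gives
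$$
\beta(n-2^r)-|B(\G)|\le g\log(32n\Lambda/g)=O(n\log r/r).
$$
Hence $|B(\G)|+\log P_\sigma(t)\ge nq/(7r)-O(n\log r/r)$. Since $q\ge\log\Delta-O(1)$, the lemma follows if $C$ is large enough.
\end{proof}

For $t\in\T_{n,\Delta}$ we have $L(t)\le n(\Delta+\log n)$. So Lemmas~\ref{lem-tslp-upper} and~\ref{lem-tslp-lower} yield:

\begin{theorem}\label{thm-tslp}
For $n\ge2$ and $1\le\Delta\le n$ we have
$$
R(E_{\mathrm{tslp}},\SL,\T_{n,\Delta})\le O(\log(\Delta+\log n)/\log n).
$$
Let $E$ be any encoder that maps each tree $t$ to $B(\G)$ for some normal form TSLP $\G$ for $t$. For large $n$ and $(\log n)^C\le\Delta\le n$, with $C$ from Lemma~\ref{lem-tslp-lower}, we have
$$
R(E,\SL,\T_{n,\Delta})\ge\Omega(\log\Delta/\log n).
$$
In particular, an encoder of this form with $R(E,\SL,\T_{n,\Delta})\to0$ exists if and only if $\Delta=n^{o(1)}$.
\end{theorem}

\begin{example}
Let $\Delta=\sqrt n$, which is the order of the depth of a uniformly random binary tree. Every encoder of the form in Theorem~\ref{thm-tslp} wastes $\Omega(n)$ bits for some leaf-centric source and some tree in $\T_{n,\Delta}$. The encoder $E_{\mathrm{leaf}}$ wastes at most $(\kappa+o(1))\,n^{5/6}$ bits for all of them, and this is optimal.
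\end{example}

\section{Future research}

For large constant $\Delta$, for $\Delta=\Theta(n)$, and for the average-case redundancy, we have determined the order of the minimax redundancy but not its constant. For depth-centric sources, our lower bound does not cover $d=O(n^{1/3})$. Another question is how much redundancy has to be added to \eqref{eq-main} if navigation queries must be answered on the compressed tree, as in \cite{MNSW21}.

\end{document}
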